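# Minimal numbers of regressors for Wiener system identification from the best linear approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wiener system with dynamics of order $n$ and a polynomial nonlinearity of degree $Q\ge2$ can be identified by estimating its best linear approximation (BLA) and then solving one linear regression. With $r$ repetitions of generalized orthonormal basis functions (GOBFs), $N$ noise-free samples of a random-phase multisine experiment give an error $O_p(N^{-r/2})$, using $\binom{rn+1+Q}{Q}$ regressors. This paper studies how far that trade-off can be improved, for systems with a nonzero BLA and with the error measured on a Gaussian validation input. The rate is sharp for GOBFs, but the number of regressors can be reduced. For fixed $r$ and almost every system, we find the exact minimum when the regressors are chosen from the BLA poles, and when they are chosen from the whole parametric BLA. If the choice may also use the excitation phases, $1+\binom{Q-1+r}{r}$ regressors suffice for every order $n$, and this number is minimal if $Q\le n+1$. For $n=Q=r=3$, the three minima are 140, 67 and 11, compared with 286.

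## 1 Introduction

A Wiener system is a linear filter followed by a static nonlinearity. Its output depends nonlinearly on the filter parameters, so identification often starts from the best linear approximation (BLA), whose dynamics are those of the filter (Pintelon & Schoukens, 2012; Schoukens & Tiels, 2017).

Tiels and Schoukens (2014) showed that one linear regression can then complete the identification. They repeat the $n$ estimated BLA poles $r$ times to form generalized orthonormal basis functions (GOBFs), and fit a polynomial of degree $Q$ in the filter outputs. Although the poles are accurate only to order $N^{-1/2}$, the noise-free output error is $O_p(N^{-r/2})$. The price is $\binom{rn+1+Q}{Q}$ regressors. This paper asks how many are necessary.

The closest earlier work is that of Tiels, Heuberger and Schoukens (2012). They replace one basis function by the BLA, after which many polynomial terms become negligible. Other approaches optimize the basis poles (da Rosa, Campello & Amaral, 2007) or regularize the coefficients (Stoddard & Welsh, 2018). For linear systems, GOBFs have an $n$-width optimality property (Oliveira e Silva, 1996), and Li, Lu, Mo and Chen (2025) study rate-optimal pole selection. We know of no lower bound for nonlinear regressors selected from an estimated BLA.

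Two existing ideas enter our constructions. The first is to span a model by parameter derivatives, as in Taylor reduced bases (Porsching, 1985). The grouping of accuracy levels by Taylor degree also occurs for flat kernel matrices (Barthelmé & Usevich, 2021). The second is to invert the map from a system to an auxiliary estimate. This is indirect inference (Gourieroux, Monfort & Renault, 1993), which Wahlberg, Welsh and Ljung (2015) applied to the BLA of a Wiener system with a known nonlinearity.

Under the assumptions of Section 2, this paper contributes:

- a proof that the noise-free GOBF rate is sharp for every system, whatever static function follows the filters;
- the exact number of regressors needed for that rate at almost every system, when they are chosen from the BLA poles or from the parametric BLA;
- a noise-free construction that also uses the excitation phases, has a size independent of $n$, and is minimal for that information if $Q\le n+1$;
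- a lower bound under white Gaussian output noise that allows any use of the data.

Section 2 fixes the setting. Section 3 constructs the regressors, and Section 4 proves the lower bounds. Noise is treated in Section 5, an example in Section 6, and Section 7 concludes.

## 2 Setup

This section specifies the systems, the signals, and the information from which regressors may be chosen.

### 2.1 Notation

Throughout, $\epsilon=N^{-1/2}$. The integers $n$, $Q$ and $r$ are fixed as $N\to\infty$, unless stated otherwise. Multi-indices have nonnegative entries, and $|\alpha|$ is their sum.

**Notation 1** ($\Omega_p$). A nonnegative sequence $e_N$ is $\Omega_p(\epsilon^r)$ if $\Pr(e_N\le\delta_N\epsilon^r)\to0$ for every sequence $\delta_N\to0$.

**Notation 2.** A polynomial is *normalized* if its coefficient vector has Euclidean norm one.

### 2.2 The Wiener system

The output is $y=f(G_\theta u)$, where
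$$
G_\theta=\frac{B(z)}{A(z)}=\frac{b_0z^n+\dots+b_n}{z^n+a_1z^{n-1}+\dots+a_n},\qquad \theta=(a,b)\in\mathbb R^{2n+1}.
$$
Fix a compact set $\mathcal D$ of parameters with stable denominators. A parameter in the interior of $\mathcal D$ is *minimal* if $A$ and $B$ are coprime. It is *generic* if, in addition, the poles are distinct.

**Assumption 1.** The parameter $\theta$ is minimal, and $f$ is a polynomial of degree $Q\ge2$. Both $n\ge1$ and $Q$ are known.

### 2.3 Excitation and validation signals

Let $S$ be even, positive and Lipschitz on a band $[-\omega_{\max},\omega_{\max}]$, with $0<\omega_{\max}\le\pi$. Put $\omega_k=2\pi k/N$, and let $N_F$ count the $\omega_k$ in $(0,\omega_{\max})$. Rates in $N$ and in $N_F$ are then the same.

**Assumption 2.** One steady-state period $t=0,\dots,N-1$ is observed, with input
$$
u(t)=\sum_{0<|k|\le N_F}U_ke^{j\omega_kt},\qquad U_k=\overline{U_{-k}}=\sqrt{S(\omega_k)/N}\,e^{j\phi_k}.
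$$
The phases $\phi_1,\dots,\phi_{N_F}$ are independent and uniform on $[0,2\pi)$.

Models are validated on an independent, zero-mean, stationary Gaussian input with spectrum $S$ on the band and zero elsewhere. Let $\mathcal H$ be the Hilbert space of square-integrable functions of that input. A time-invariant model is identified with its output at time zero, so $\|y-\hat y\|$ is the rms validation error. The rms value on the estimation record is written $\|\cdot\|_N$.

We use three standard facts on Gaussian spaces (Janson, 1997).

- **(G1)** Outputs of linearly independent stable rational filters form a nondegenerate Gaussian vector. Their monomials are therefore linearly independent.
- **(G2)** $\mathcal H$ is the orthogonal sum of the Wiener chaoses $\mathcal H_q$. Projection onto $\mathcal H_q$ is injective on homogeneous polynomials of degree $q$ in filter outputs. For a filter output $x$, it maps $x^q$ to the monic Hermite polynomial $H_q(x;\|x\|^2)$.
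- **(G3)** The $\mathcal H_1$ component of a square-integrable function of finitely many filter outputs lies in their span.

### 2.4 The Wiener-Schetzen model

The constant filter and the GOBFs built from $r$ repetitions of the roots of $A$ span
$$
\{P/A^r:\deg P\le rn\} \tag{1}
$$
(Heuberger, Van den Hof & Wahlberg, 2005). Let $\mathcal P_r(a)$ be the space of polynomials of degree at most $Q$ in these filter outputs. Its dimension is $\binom{rn+1+Q}{Q}$. Tiels and Schoukens (2014) regress on $\mathcal P_r(\hat a)$, where $\hat a$ comes from the BLA.

### 2.5 The best linear approximation

For the Gaussian input, the BLA is $c_{BLA}G_\theta$, with $c_{BLA}=\mathbb Ef'(G_\theta u)$.

**Assumption 3.** $c_{BLA}\ne0$.

**Remark 1.** It is not enough that $f$ is non-even. If $G_\theta u$ has variance $\sigma^2$, then $f(x)=x^3-3\sigma^2x$ gives $c_{BLA}=0$.

A gain can be moved between the two blocks. We use this freedom to set $c_{BLA}=1$, and Assumption 1 refers to that normalization. With $\sigma_\theta=\|G_\theta u\|$ and $X_q(\theta)=H_q(G_\theta u;\sigma_\theta^2)$, the system becomes
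$$
y=\gamma_0+X_1(\theta)+\sum_{q=2}^Q\gamma_qX_q(\theta). \tag{2}
$$
We write $\gamma=(\gamma_2,\dots,\gamma_Q)$. Differentiating $B/A$ shows that
$$
\partial_\theta^\alpha X_q(\theta)\in\mathcal P_{|\alpha|+1}(a),\qquad 0\le q\le Q. \tag{3}
$$

Let $Y_k=N^{-1}\sum_ty(t)e^{-j\omega_kt}$. The parametric BLA $\hat\theta=(\hat a,\hat b)$ minimizes, over $\eta\in\mathcal D$,
$$
K_N(\eta)=\frac1N\sum_{0<|k|\le N_F}W(\omega_k)\left|\frac{Y_k}{U_k}-G_\eta(e^{j\omega_k})\right|^2 .
$$

**Assumption 4.** The ratio $\Lambda=W/S$ is a rational function of $\cos\omega$, positive and finite on the band.

This includes $W=S$, and $W=1$ with a flat spectrum. Assumptions 1–4 are in force from here on.

**Definition 1.** A *rule* is a measurable choice of a finite-dimensional regressor space $V_N\subset\mathcal H$. It is of

- *class P* if it depends on the data only through $\hat a$, that is, through the poles;
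- *class B* if it depends on the data only through $\hat\theta$;
- *class I* if it depends on the data only through $\hat\theta$ and the estimation input.

The regressors need not be polynomials or have rational dynamics. Class I contains every rule that sees the output only through the parametric BLA.

## 3 Identification procedure (no output noise)

The procedure has three steps: estimate the BLA, construct the regressors, and estimate their coefficients by least squares. We give one construction for each class.

### 3.1 Estimate the BLA and invert it

The first lemma controls time averages. It is proved in Appendix A.

**Lemma 1.** *Let $w$ be a real polynomial in finitely many signals $L_iu$, where each $L_i$ is Lipschitz on the band and $L_i(-\omega)=\overline{L_i(\omega)}$. Let $\bar w$ be its mean under the validation input. Then*
$$
\xi_N=\epsilon\sum_{t=0}^{N-1}\big(w(t)-\bar w\big)
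$$
*has bounded variance, and each of its other cumulants is $O(\epsilon)$. If the coefficients and the $L_i$ depend smoothly on a finite-dimensional parameter (the $L_i$ in Lipschitz norm), then $\xi_N$ and each of its derivatives are $O_p(1)$, uniformly on compact sets.*

Since $1/U_k=N\overline{U_k}/S(\omega_k)$, Parseval's identity gives, up to terms independent of $\eta$,
$$
K_N(\eta)=K_N^0(\eta,\theta)-2\sum_{q=2}^Q\gamma_qR_q(\eta,\theta), \tag{4}
$$
where
$$
K_N^0=\frac1N\sum_kW(\omega_k)\,|G_\theta-G_\eta|^2(e^{j\omega_k}),\qquad
R_q=\frac1N\sum_tX_q(\theta)(t)\,[\Lambda G_\eta u](t).
$$
Put $\rho_q=\epsilon^{-1}\nabla_\eta R_q$ and $g=\epsilon\gamma$. The stationarity condition reads
$$
\nabla_\eta K_N^0(\eta,\theta)=2\sum_{q=2}^Qg_q\,\rho_q(\eta,\theta). \tag{5}
$$
We solve this equation for $\theta$. Let $\Theta_N(\eta,g)$ be the local solution with $\Theta_N(\eta,0)=\eta$. It depends on the estimation input but not on the measured output. If $2J_N(\eta)$ denotes the Hessian $\partial_\eta^2K_N^0$ at $\theta=\eta$, then
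$$
\zeta_N(\eta):=\partial_g\Theta_N(\eta,0)=-J_N(\eta)^{-1}\big[\rho_2(\eta,\eta)\ \cdots\ \rho_Q(\eta,\eta)\big]. \tag{6}
$$

**Lemma 2.** *Let $\mathcal B$ be a compact box of minimal parameters, and let $|\gamma|\le C$.*

1. *With probability tending to one, $\Theta_N$ is defined on $\mathcal B\times\{|g|\le C\epsilon\}$. Each of its derivatives is uniformly $O_p(1)$ there.*
2. *With probability tending to one, for all $\theta\in\mathcal B$ and all such $\gamma$, the estimate $\hat\theta$ is unique, is smooth in $\theta$, and satisfies $\theta=\Theta_N(\hat\theta,\epsilon\gamma)$. Uniformly, $\hat\theta-\theta=O_p(\epsilon)$ and $\partial\hat\theta/\partial\theta=I+o_p(1)$.*
3. *For fixed minimal $\eta$, the sequence $\zeta_N(\eta)$ is tight. In every subsequential limit its entries are jointly Gaussian, with a nonsingular covariance matrix.*

**Proof.** The Riemann sum $K_N^0$ converges with all derivatives to an integral $K^0$. By coprimeness, $K^0(\eta,\theta)$ vanishes only at $\eta=\theta$. At that point,
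$$
\partial_\eta^2K^0=-\partial_\eta\partial_\theta K^0=2J(\theta).
$$
The matrix $J$ is positive definite. Indeed, a null direction satisfies $\dot BA=B\dot A$ with $\deg\dot A<n$, which forces $\dot A=\dot B=0$. Since $\mathcal H_q\perp\mathcal H_1$, Lemma 1 shows that $R_q$ and all its derivatives are uniformly $O_p(\epsilon)$.

The right side of (5) is therefore $o_p(1)$ in $C^1$. The left side vanishes at $\theta=\eta$ and has a uniformly invertible $\theta$-derivative there. Hence (5) has a unique solution in a fixed small ball around $\eta$. Implicit differentiation proves part 1.

By (4), $K_N$ converges uniformly to $K^0$, with derivatives, apart from the omitted terms. All minimizers thus approach $\theta$. Near $\theta$ the cost is uniformly strongly convex, and its gradient at $\theta$ is $O_p(\epsilon)$. This gives uniqueness and the rate. The implicit function theorem gives
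$$
\partial\hat\theta/\partial\theta=-(\partial_\eta^2K_N)^{-1}\partial_\eta\partial_\theta K_N=I+o_p(1).
$$
Part 1 on a slightly larger box gives $\theta=\Theta_N(\hat\theta,\epsilon\gamma)$.

For part 3, Lemma 1 gives tightness and Gaussian limits, with convergence of moments. It remains to bound from below the variance of $\sum_qh_q^T\rho_q(\eta,\eta)$, for fixed vectors $h_q$ that are not all zero.

Let $q$ be the largest index with $h_q\ne0$, and put $L=\Lambda h_q^T\nabla G_\eta\ne0$. Take excited indices $k_0,\dots,k_q$ with distinct moduli and sum zero. The character $e^{j(\phi_{k_0}+\dots+\phi_{k_q})}$ arises only from the term $(G_\eta u)^qLu$. Its coefficient is $q!\,N^{-q/2}\Phi(\omega_{k_0},\dots,\omega_{k_q})$, where
$$
\Phi(\nu_0,\dots,\nu_q)=\prod_{i}\sqrt{S(\nu_i)}\ \sum_iL(\nu_i)\prod_{l\ne i}G_\eta(e^{j\nu_l}).
$$
Distinct characters are orthonormal, and these have mean zero. The lower limit of the variance is thus at least a positive multiple of $\int|\Phi|^2$ over the in-band part of $\{\sum_i\nu_i=0\}$.

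Suppose this integral vanishes. Then $\psi=L/G_\eta$ satisfies $\sum_i\psi(\nu_i)=0$ on an open part of the hyperplane, so $\psi'(\nu_0)=\psi'(\nu_1)$ there. Since $q\ge2$, the variables $\nu_0$ and $\nu_1$ vary independently, and $\psi$ is affine on an interval. But $\psi$ is meromorphic and periodic by Assumption 4, so it is constant. The functional equation makes the constant zero, contradicting $L\ne0$. ∎

The rate in part 2 is classical. The identity $\theta=\Theta_N(\hat\theta,\epsilon\gamma)$ says more: given the input and the BLA, only the $Q$ coefficients $\gamma_0,\gamma$ remain unknown.

### 3.2 Construct the regressors

For classes P and B, define
$$
\begin{aligned}
T_r^P(a)&=\operatorname{span}\{\partial_a^\alpha X_q(a,b):|\alpha|<r,\ 0\le q\le Q,\ b\in\mathbb R^{n+1}\},\\
T_r^B(\eta)&=\operatorname{span}\{\partial_\eta^\alpha X_q(\eta):|\alpha|<r,\ 0\le q\le Q\}.
\end{aligned}
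$$
The second space builds on the idea of Tiels et al. (2012) of using the BLA itself as a filter.

For class I, put $Z(g)=\sum_{q\ge2}g_qX_q(\Theta_N(\eta,g))$ and
$$
\tilde y(\eta,\gamma)=X_1(\Theta_N(\eta,\epsilon\gamma))+\epsilon^{-1}Z(\epsilon\gamma). \tag{7}
$$
By Lemma 2, the true system is $\gamma_0+\tilde y(\hat\theta,\gamma)$. Let $T_r^I(\eta)$ be spanned by $1$ and the Taylor coefficients of $\tilde y(\eta,\cdot)$ at $\gamma=0$ of degree at most $r$. These coefficients follow from differentiating (5), which requires only linear solves with the matrix $J_N(\eta)$. If that matrix is singular, use the constant regressor alone.

Let $s(\beta)$ be the number of nonzero entries of $\beta\in\mathbb N^n$, and let $m=\min\{n,Q-1\}$. The relevant dimensions are
$$
M_r^P=\sum_{s=0}^{\min\{n,Q\}}\binom ns\binom{r-1}{s}\binom{n+1+Q-s}{n+1}, \tag{8}
$$
$$
M_r^B=\sum_{q=0}^Qd_q(r),\qquad
d_q(r)=\sum_{\substack{|\beta|<r\\ s(\beta)\le q}}\binom{n+\min\{q-s(\beta),\,r-1-|\beta|\}}{n}, \tag{9}
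$$
$$
M_r^I=1+\binom{Q-1+r}{r},\qquad \underline M_r^I=1+\binom{m+r}{r}. \tag{10}
$$
Note that $d_1(1)=1$, and $d_1(r)=rn+1$ for $r\ge2$. By construction, $\dim T_r^I\le M_r^I$. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $r\ge1$.*

1. *The dimensions of $T_r^P$ and $T_r^B$ are at most $M_r^P$ and $M_r^B$. At generic parameters equality holds, and $\dim(T_r^B\cap\mathcal H_q)=d_q(r)$.*
2. *Let $\Theta(g)$ be smooth, with $\Theta(0)$ generic and with poles $p_i(g)$. Suppose that all leading principal minors of $(\partial p_i/\partial g_{l+1})_{i,l=1}^m$ are nonzero at $g=0$. Then the Taylor coefficients of $\sum_{q\ge2}g_qX_q(\Theta(g))$ of degree at most $r$ span a space of dimension at least $\underline M_r^I-2$.*

### 3.3 Estimate the coefficients

**Theorem 1.** *Let $r\ge1$, and let $V_N$ be $T_r^P(\hat a)$, $T_r^B(\hat\theta)$ or $T_r^I(\hat\theta)$. Let $\hat y$ minimize $\|y-\hat y\|_N$ over $V_N$. Under Assumptions 1–4, both $\|y-\hat y\|$ and $\|y-\hat y\|_N$ are $O_p(N^{-r/2})$. The same holds for $V_N=\mathcal P_r(\hat a)$.*

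**Proof.** Consider the basis of $\mathcal P_{r+2}(a)$ formed by monomials in the signals $z^iA^{-r-2}u$. By Lemma 1, its empirical Gram matrix converges uniformly in $a$ to its Gaussian Gram matrix. The latter is uniformly positive definite, by (G1) and compactness. So, with probability tending to one,
$$
\tfrac12\|w\|\le\|w\|_N\le2\|w\|\qquad\text{for all }w\in\mathcal P_{r+2}(a),\ (a,b)\in\mathcal D. \tag{11}
$$
By (3), derivatives of $X_q$ of order at most $r+1$ are then bounded in both norms. Also $V_N\subset\mathcal P_{r+1}(\hat a)$.

Expand (2) in $\theta$ around $\hat\theta$ up to degree $r-1$. The Taylor polynomial $y^*$ belongs to $T_r^B(\hat\theta)\subset T_r^P(\hat a)\subset\mathcal P_r(\hat a)$. The integral remainder is $O_p(\epsilon^r)$ in both norms.

For $T_r^I$, take instead the Taylor polynomial $y^*$ of $\gamma_0+\tilde y(\hat\theta,\gamma)$ of degree $r$ in $\gamma$. By (7) and Lemma 2, derivatives of order $r+1$ in $\gamma$ are $O_p(\epsilon^r)$. The same remainder bound follows.

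In every case, $\hat y-y^*$ is the empirical orthogonal projection of $y-y^*$ onto $V_N$. Therefore
$$
\|\hat y-y^*\|\le2\|\hat y-y^*\|_N\le2\|y-y^*\|_N=O_p(\epsilon^r).
$$
The triangle inequality gives both claims. ∎

The three smaller spaces thus keep the GOBF rate. Repeated poles are allowed.

## 4 Lower bounds (no output noise)

This section first treats the GOBFs, and then arbitrary regressors. The bounds concern the best approximation in the model set, so they hold for every method of estimating the coefficients.

### 4.1 The GOBF rate

**Theorem 2.** *For every system satisfying Assumptions 1–4, there is a sequence $\kappa_N=\Omega_p(1)$ with the following property. For all $r\ge1$ simultaneously, every square-integrable function $\hat y$ of the outputs of the filters (1), built from $\hat A$, satisfies*
$$
\|y-\hat y\|\ge\big(\kappa_NN^{-1/2}\big)^r .
$$

**Proof.** By (G3), $\|y-\hat y\|\ge\|(B/A-P/\hat A^r)u\|$ for some $P$ of degree at most $rn$. Put $E=B\hat A^r-PA$ and $d=(r+1)n$. Then $\deg E\le d$, and $|A\hat A^r|\le2^d$ on the unit circle.

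Interpolate $E$ at the points with angles $\omega+i\omega_{\max}/(d+1)$, for $i=0,\dots,d$. On the unit disc, the $i$th Lagrange polynomial is bounded by
$$
\frac{C^d(d+1)^d}{i!\,(d-i)!}\le C_1^d .
$$
Averaging over $0\le\omega\le\omega_{\max}/(d+1)$ gives $|E(p)|\le C_2^d\|E\|_{L^2(\text{band})}$ for $|p|\le1$.

At a root $p$ of $A$, we have $E(p)=B(p)\hat A(p)^r$ and $B(p)\ne0$. Thus $\|y-\hat y\|\ge(c|\hat A(p)|)^r$, with $c>0$ independent of $r$ and $N$.

The real part of $\hat A(p)=\sum_i(\hat a_i-a_i)p^{n-i}$ is a nonzero linear form in $\hat\theta-\theta$. By Lemma 2,
$$
\hat\theta-\theta=-\epsilon\,\zeta_N(\theta)\gamma+O_p(\epsilon^2).
$$
Since $\gamma_Q\ne0$, every limit law of $\zeta_N(\theta)\gamma$ has a density. Hence $|\hat A(p)|=\Omega_p(\epsilon)$. ∎

The exponent of Tiels and Schoukens (2014) is therefore exact.

**Remark 2.** A full Wiener-Schetzen model with at most $N$ coefficients has $r=O(N^{1/Q})$. Even with a data-dependent $r$, its error exceeds $\exp(-CN^{1/Q}\log N)$ with probability tending to one.

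### 4.2 Arbitrary regressors

The next lemma turns a shortage of dimensions into a polynomial condition.

**Lemma 4.** *Let finitely many $e_\mu\in\mathcal H$ be indexed by monomials $\xi^\mu$. Suppose their Gram matrix has at least $M$ eigenvalues no smaller than $\kappa^2>0$. Let $\ell_\mu\ge\epsilon^r$. For every space $V$ with $\dim V<M$, there is a normalized polynomial $F$ in these monomials such that*
$$
\operatorname{dist}\Big(\sum_\mu\ell_\mu\xi^\mu e_\mu,\ V\Big)\ge\kappa\epsilon^r|F(\xi)|\qquad\text{for all }\xi .
$$
*On any bounded set, the Lebesgue measure of $\{|F|\le\delta\}$ tends to zero with $\delta$, uniformly over such $F$.*

**Proof.** The map $w\mapsto(\langle w,e_\mu\rangle)_\mu$ is bounded below by $\kappa$ on a space of dimension $M$. That space contains a unit vector $w\perp V$. The distance is at least $|\sum_\mu\ell_\mu\langle w,e_\mu\rangle\xi^\mu|$, and this polynomial has coefficient norm at least $\kappa\epsilon^r$.

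For the last claim, let $\delta_i\to0$ and let $F_i$ be normalized. Along a subsequence, $F_i\to F\ne0$. The measures then tend to zero, because the zero set of $F$ is null. ∎

A rule could always include one particular system among its regressors. A lower bound for all rules must therefore allow exceptional systems. We say that the system is *drawn from a density* if $(\theta,\gamma_0,\gamma)$ has any fixed probability density on $\operatorname{int}\mathcal D\times\mathbb R^Q$, independently of the experiment.

**Theorem 3.** *Under Assumptions 1–4, let the system be drawn from a density, and let $r\ge0$. Then*
$$
\operatorname{dist}(y,V_N)=\Omega_p(N^{-r/2})
$$
*for every rule that is*

1. *of class P, with $\dim V_N<M_{r+1}^P$;*
2. *of class B, with $\dim V_N<M_{r+1}^B$; or*
3. *of class I, with $\dim V_N<\underline M_{r+1}^I$.*

*For $r\ge1$, the same bound holds for the distance to all square-integrable functions of the outputs of at most $(r+1)n$ linear filters chosen from $\hat\theta$.*

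**Proof.** Fix $\delta_N\to0$, and let $\mathcal S_N$ be the event $\operatorname{dist}(y,V_N)\le\delta_N\epsilon^r$. Generic parameters form an open set of full measure. By absolute continuity, it suffices to prove $\Pr(\mathcal S_N)\to0$ when $\theta$ is uniform on a compact box $\mathcal B$ of generic parameters and $(\gamma_0,\gamma)$ is uniform on a box.

*Change of variables.* By Lemma 2, outside a set of phases of vanishing probability, $\theta\mapsto\hat\theta$ is injective on $\mathcal B$ for every $\gamma$. Its Jacobian is at least $1/2$, and its image lies in a slightly larger generic box $\mathcal B'$. Substituting $\eta=\hat\theta$ gives
$$
\Pr(\mathcal S_N)\le C\,{\Pr}^*(\mathcal S_N)+o(1).
$$
Under $\Pr^*$, the variables $\eta$, $(\gamma_0,\gamma)$ and the phases are independent, with $\eta$ uniform on $\mathcal B'$. The rule is evaluated at $\eta$, and the system has parameter
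$$
\theta=\Theta_N(\eta,\epsilon\gamma)=\eta+\epsilon h_N,\qquad h_N=\zeta_N(\eta)\gamma+o_p(1).
$$
Phases for which $\Theta_N$ is undefined are discarded. This step requires no continuity of the rule.

*Class B.* Fix $\eta$, so that $V_N$ is deterministic. Taylor's formula gives
$$
y=\sum_{|\alpha|\le r}\frac{\epsilon^{|\alpha|}h_N^\alpha}{\alpha!}\,\partial^\alpha_\theta y(\eta,\gamma_0,\gamma)+O_p(\epsilon^{r+1}).
$$
The sum is a polynomial in $(h_N,\gamma_0,\gamma)$. With the powers of $\epsilon$ removed, its coefficients are independent of $N$ and span $T_{r+1}^B(\eta)$. Lemmas 3 and 4 give deterministic normalized polynomials $F_N$ such that $\mathcal S_N$ implies
$$
|F_N(h_N,\gamma_0,\gamma)|\le C\delta_N+O_p(\epsilon). \tag{12}
$$

Every subsequence has a further subsequence with $F_N\to F\ne0$. For almost every $(\gamma_0,\gamma)$, both $\gamma\ne0$ and $F(\cdot,\gamma_0,\gamma)\not\equiv0$. For these values, every limit law of $h_N$ has a density by Lemma 2, so the probability of (12) tends to zero along that subsequence. Dominated convergence in $(\gamma_0,\gamma)$ now gives $\Pr^*(\mathcal S_N\mid\eta)\to0$ along the full sequence. Integration over $\eta$ proves case 2.

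*Class P.* Write $\eta=(a',b')$ and $h_N=(h_a,h_b)$. Fix $a'$, and expand only in $a$. Each $X_q$ is polynomial in $b$, so the expansion is a polynomial in $(h_a,b,\gamma_0,\gamma)$ whose coefficients span $T_{r+1}^P(a')$. It is evaluated at $b=b'+o_p(1)$. The preceding argument applies, with $(b',\gamma_0,\gamma)$ in place of $(\gamma_0,\gamma)$.

*Class I.* Fix $\eta$, and let $Z_\mu$ be the Taylor coefficients of $Z$. By (7), uniformly in $\gamma$,
$$
y=\gamma_0+X_1(\eta)+\sum_{1\le|\mu|\le r+1}\epsilon^{|\mu|-1}\gamma^\mu e_\mu+O_p(\epsilon^{r+1}),
$$
where $e_\mu=Z_\mu+O_p(\epsilon)$ does not depend on $(\gamma_0,\gamma)$.

The derivative of the poles with respect to $\theta$ has rank $n$. Each minor in Lemma 3 is therefore a nonzero polynomial in the entries of $\zeta_N(\eta)$, and its modulus is $\Omega_p(1)$ by Lemma 2. With probability arbitrarily close to one, the derivatives of $\Theta_N(\eta,\cdot)$ at zero up to order $r+1$ thus lie in a fixed compact set on which no minor vanishes.

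On that set, the vectors $1$, $X_1(\eta)$ and $Z_\mu$ have rank at least $\underline M_{r+1}^I$. Here we use that the $Z_\mu$ are orthogonal to $\mathcal H_0\oplus\mathcal H_1$. Their Gram matrix is continuous in those derivatives. Lemma 4 therefore applies with $\kappa=\Omega_p(1)$, also after $Z_\mu$ is replaced by $e_\mu$.

Given the phases, $V_N$ is fixed and $(\gamma_0,\gamma)$ is still uniform. The event $\mathcal S_N$ confines it to a set $\{|F|\le o_p(1)\}$, whose measure tends to zero in probability. Integration proves case 3.

*Filters.* By (G3), the error is at least the distance from $X_1(\theta)$ to the span of the filter outputs. Apply the class B argument to $X_1$ alone, using $d_1(r+1)=(r+1)n+1$. ∎

Under any rule covered by Theorem 3, the systems with error $o_p(N^{-r/2})$ form a null set. Otherwise a density supported on them would contradict the theorem.

Theorems 1 and 3 now match. To reach $O_p(N^{-r/2})$ for almost every system, exactly $M_r^P$ regressors are needed in class P, and exactly $M_r^B$ in class B. In class I, exactly $M_r^I$ are needed if $Q\le n+1$. Having one regressor fewer costs at least a factor of order $N^{1/2}$. For $r\ge2$, the $rn+1$ filters in (1) are as few as any bank chosen from $\hat\theta$ allows, so the excess in that setting lies in the polynomial.

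**Remark 3.** As $r$ increases, $\dim\mathcal P_r$ grows like $r^Q$, while (8) and (9) grow like $r^{\min\{n,Q\}}$. The class I minimum lies between $\underline M_r^I$ and $\min\{M_r^I,M_r^B\}$. It therefore grows like $r^{\min\{n,Q-1\}}$ for all $n$ and $Q$.

## 5 Noise analysis

Suppose now that $y(t)+v(t)$ is measured. The noise $v$ is white, zero-mean and Gaussian, has fixed variance $\lambda>0$, and is independent of the phases. In this setting a lower bound holds without any restriction on the rule.

**Theorem 4.** *Under Assumptions 1–4 and with this noise, let $r\ge1$.*

1. *For every system, $\operatorname{dist}(y,T_r^B(\hat\theta))=O_p(N^{-r/2})$.*
2. *Let the system be drawn from a density. Every rule based on the entire record, with $\dim V_N\le M_r^B$, has $\operatorname{dist}(y,V_N)=\Omega_p(N^{-r/2})$.*
3. *Let $\theta$ be generic and $r\ge2$. Least squares on $T_r^B(\hat\theta)$, $T_r^P(\hat a)$ or $\mathcal P_r(\hat a)$ gives $N\|y-\hat y\|^2\to\lambda\chi_M^2$ in distribution, where $M$ is the generic dimension of the space.*

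**Proof.** The noise adds $-2N^{-1}\sum_tv(t)[\Lambda G_\eta u](t)$ to (4). This term and each of its derivatives have second moment $O(1/N)$. By Sobolev's inequality they are uniformly $O_p(\epsilon)$. Hence $\hat\theta-\theta=O_p(\epsilon)$ as in Lemma 2, and Taylor's formula proves part 1.

For part 2, fix $\vartheta=(\theta,\gamma_0,\gamma)$ with $\theta$ generic, and consider the span of the $\vartheta$-derivatives of $y$ of order at most $r$. It contains $\partial^\alpha X_q$ for $|\alpha|<r$ and $q\ne1$. Its projection onto $\mathcal H_1$ has dimension $d_1(r+1)>d_1(r)$. Its dimension therefore exceeds $M_r^B$.

Fix $\delta_N\to0$, and let $\mathcal S(\vartheta')$ be the set of records for which $\operatorname{dist}(y_{\vartheta'},V_N)\le\delta_N\epsilon^r$. By Taylor's formula and Lemma 4, a record belongs to $\mathcal S(\vartheta+\epsilon h)$ only for a set of $|h|\le1$ of measure $o(1)$, uniformly in the record. Thus
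$$
\int_{|h|\le1}{\Pr}_\vartheta\big(\mathcal S(\vartheta+\epsilon h)\big)\,dh\to0. \tag{13}
$$
On the event (11), $N\|y_{\vartheta+\epsilon h}-y_\vartheta\|_N^2\le C$. Given such phases, the likelihood ratio of the two systems has second moment at most $e^{C/\lambda}$. By Cauchy–Schwarz, (13) also holds with $\Pr_{\vartheta+\epsilon h}$ in place of $\Pr_\vartheta$. Integrating over $\vartheta$ in a slightly enlarged box, and translating, gives $\int\Pr_\vartheta(\mathcal S(\vartheta))\,d\vartheta\to0$ on every compact generic box. This proves part 2.

For part 3, the dimension is constant near $\theta$, so there is a smooth basis $\psi_\eta$. Let $\Gamma_N(\eta)$ and $\Gamma(\eta)$ be its empirical and Gaussian Gram matrices. The fit to the noise-free output has error $O_p(\epsilon^2)$, by the proof of Theorem 1. The noise contributes
$$
\epsilon\,\psi_{\hat\theta}^T\,\Gamma_N(\hat\theta)^{-1}w_N(\hat\theta),\qquad w_N(\eta)=\epsilon\sum_t\psi_\eta(t)v(t).
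$$
Sobolev's inequality bounds the derivative of $w_N$ uniformly in probability, so $w_N(\hat\theta)=w_N(\theta)+o_p(1)$. Given the phases, $w_N(\theta)$ is Gaussian with covariance $\lambda\Gamma_N(\theta)$. All the Gram matrices involved converge to $\Gamma(\theta)$, which gives the limit. ∎

With noise, no space of the same size has a faster model error than $T_r^B$, even one built from the maximum likelihood estimate. For $r\ge2$, the total error is dominated by a variance term proportional to the number of regressors.

## 6 Illustration

This section evaluates the formulas for the first example of Tiels and Schoukens (2014):
$$
G(z)=\frac{(z+1)^3}{z^3-2.1z^2+1.9z-0.7},\qquad f(x)=x+0.8x^2+0.7x^3,
$$
with a flat spectrum and $W=1$. The poles are stable and distinct, there is no cancellation, and $c_{BLA}=1+2.1\sigma^2>0$. Here $n=Q=3$.

### 6.1 Noise-free case

**Table 1.** Numbers of regressors for $n=Q=3$. The last three columns are minimal in the sense of Section 4.

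| $r$ | Error | Wiener-Schetzen | Class P | Class B | Class I |
|---|---|---|---|---|---|
| 1 | $N^{-1/2}$ | 35 | 35 | 4 | 4 |
| 2 | $N^{-1}$ | 120 | 80 | 22 | 7 |
| 3 | $N^{-3/2}$ | 286 | 140 | 67 | 11 |
| 4 | $N^{-2}$ | 560 | 216 | 144 | 16 |
| 5 | $N^{-5/2}$ | 969 | 309 | 228 | 22 |

For $r=2$, put $\hat x=G_{\hat\theta}u$. The 22 class B regressors can be taken as
$$
1,\qquad \hat x^{\,q-1}\cdot\big(z^i\hat A^{-2}u\big),\quad q=1,2,3,\quad i=0,\dots,6 .
$$
For class I, let $D_q$ denote differentiation in $\theta$ along the fixed vector $-J_N(\hat\theta)^{-1}\nabla_\eta R_q(\hat\theta,\hat\theta)$. Seven sufficient regressors, all evaluated at $\hat\theta$, are
$$
1,\quad X_1,\quad X_2+D_2X_1,\quad X_3+D_3X_1,\quad D_2X_2,\quad D_2X_3+D_3X_2,\quad D_3X_3 .
$$
The last three omit terms of order $O_p(N^{-1})$ from the coefficients of (7). This does not affect the proof of Theorem 1.

### 6.2 Noisy case

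For $r=2$, the limit of $N\|y-\hat y\|^2$ is $\lambda\chi_{120}^2$ for the Wiener-Schetzen model and $\lambda\chi_{22}^2$ for class B. The class I column does not carry over to noisy data. By Theorem 4, any 22 regressors then have model error $\Omega_p(N^{-1})$ for a system drawn from a density, whereas 22 regressors reach $O_p(N^{-5/2})$ without noise.

## 7 Conclusion

For polynomial Wiener systems with a nonzero BLA, the noise-free GOBF rate $N^{-r/2}$ is exact. The number of regressors needed for it depends on the information used to choose them. For almost every system, the minimum is (8) for the BLA poles and (9) for the parametric BLA. With the excitation phases as well, $1+\binom{Q-1+r}{r}$ regressors suffice, and they are necessary if $Q\le n+1$.

For $Q>n+1$, only the growth order in $r$ of the last minimum has been determined. The noise-free lower bounds do not cover iterative methods that return to the output samples to choose new regressors.

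## Appendix A. Multisine averages

We use the Leonov–Shiryaev formula (Brillinger, 1981, Theorem 2.3.2). Arrange the factors of $\ell$ products in $\ell$ rows. The joint cumulant of the products is a sum over the partitions of the factors whose blocks connect all rows. Each partition contributes the product of the joint cumulants of its blocks.

**Proof of Lemma 1.** By multilinearity, it suffices to treat monomials. A joint cumulant of variables $e^{\pm j\phi_k}$ vanishes unless all indices agree, by independence. It also vanishes unless the signs sum to zero, by rotation invariance. Each block $\tau$ therefore has even size, balanced signs, and one index $k_\tau\in\{1,\dots,N_F\}$.

In $\mathbb Ew(t)$, a block contributes $O(N^{1-|\tau|/2})$. The pairings give the Gaussian moment, up to a Riemann sum error $O(1/N)$. Hence $\mathbb E\xi_N=O(\epsilon)$.

Now consider a cumulant of order $\ell\ge2$, and fix a partition and its signs. Let $\mathsf M_{i\tau}$ be the sum of the signs of block $\tau$ in row $i$. Put $\varrho=\operatorname{rank}\mathsf M$ and $\Delta=\sum_\tau(|\tau|/2-1)$.

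Summing over the $\ell$ time indices gives $N^\ell$ if $\mathsf Mk\equiv0\pmod N$, and zero otherwise. Once all but $\varrho$ suitably chosen indices are fixed, a nonsingular integer subsystem leaves a bounded number of solutions. Each factor carries $N^{-1/2}$, so the contribution is
$$
O\big(N^{\ell/2-\Delta-\varrho}\big). \tag{A.1}
$$

Start from the first row. Repeatedly select a block that meets a row already reached and $v\ge1$ new rows, until all rows are reached. There are two types of selected block.

- Its column is nonzero in a new row. It is then independent of the earlier selected columns. The block adds at least $1+(|\tau|/2-1)\ge(v+1)/2$ to $\varrho+\Delta$.
- Its column vanishes in all new rows. It then has at least two factors in each of them, and its even size is at least $2v+2$. It adds at least $v\ge(v+1)/2$ to $\Delta$.

The values of $v$ sum to $\ell-1$, so $\Delta+\varrho\ge\ell/2$. This bounds the variance.

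Suppose equality holds with $\ell\ge3$. Then only one block was selected, it is of the first type, and it has exactly one factor in each row. Moreover $\varrho=1$, and all other blocks are pairs. The column of a pair has at most two nonzero entries and is proportional to the selected column, so it is zero. The congruence then forces $k_\tau\equiv0$ for the selected block, which is impossible. Every nonzero contribution (A.1) with $\ell\ge3$ is therefore $O(N^{-1/2})$.

Each parameter derivative of $\xi_N$ has the same form as $\xi_N$, and the bounds are locally uniform. All Sobolev norms on a parameter ball thus have bounded second moments. Sobolev's inequality gives the last claim. ∎

## Appendix B. Dimensions of the regressor spaces

**Proof of Lemma 3.** The span of the derivatives of order less than $r$ is unchanged by a change of coordinates, and complexification preserves its dimension. Near a generic parameter we can therefore use the coordinates $(c,\delta)$ in
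$$
G=c_0+\sum_{i=1}^n\frac{c_i}{z-p_i-\delta_i},\qquad c_1\cdots c_n\ne0 .
$$
Put $x_{il}=(z-p_i)^{-l-1}u$, so that $Gu=c_0u+\sum_ic_i\sum_{l\ge0}\delta_i^lx_{il}$. Take the $q$th power and project onto $\mathcal H_q$. This gives
$$
X_q=\sum_{|\alpha|=q}\ \sum_{\operatorname{supp}\beta\subset\operatorname{supp}\alpha}c^\alpha\delta^\beta\,\psi_{\alpha\beta}, \tag{B.1}
$$
where $\alpha=(\alpha_0,\dots,\alpha_n)$ and $\beta=(\beta_1,\dots,\beta_n)$.

Before projection, each coefficient is a nonzero polynomial in $u$ and the $x_{il}$. Any of its monomials determines $(\alpha,\beta)$: for $i\ge1$, the number of factors $x_{il}$ is $\alpha_i$, and the sum of their indices $l$ is $\beta_i$. By (G1) and (G2), the $\psi_{\alpha\beta}$ are linearly independent.

*The space $T_r^P$.* The vectors $b$ and $c$ are related by an invertible matrix that is analytic in the poles. By Leibniz's rule, $T_r^P$ is spanned by the $\psi_{\alpha\beta}$ with $|\alpha|\le Q$ and $|\beta|<r$. There are $\binom ns\binom{r-1}s$ such $\beta$ with $s(\beta)=s$. Each admits $\binom{n+1+Q-s}{n+1}$ choices of $\alpha$. This gives (8).

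*The space $T_r^B$.* Different pairs $(q,\beta)$ contribute independent spaces. The coefficient of $\delta^\beta$ in (B.1) is $\prod_{i\in\operatorname{supp}\beta}c_i$ times a form in $c$ of degree $e=q-s(\beta)$. That form contains every monomial of degree $e$, with linearly independent coefficients.

We need its derivatives in $c$ up to order $k=r-1-|\beta|$. The prefactor is nonzero and does not change their span. The dimension is thus the rank of the map that sends a scalar form of degree $e$ to its derivatives of order at most $k$ at $c$. Moving $c$ linearly to $(1,0,\dots,0)$ shows that this rank is $\binom{n+\min\{e,k\}}n$, the classical count for osculating spaces of a Veronese variety. Summation gives (9).

Rank is lower semicontinuous and generic parameters are dense, so (8) and (9) are upper bounds everywhere. This proves part 1.

*Part 2.* Set $g_q=0$ for $q>m+1$, and work with Taylor polynomials of degree at most $r$. Let $F(g_2,\dots,g_{m+1})$ be any such polynomial with $F(0)=0$. We construct a complex linear functional $\mathcal L$ for which
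$$
\sum_qg_q\,\mathcal L\big(X_q(\Theta(g))\big)=F(g)+O(|g|^{r+1}).
$$
The functional is chosen successively on $\mathcal H_2,\dots,\mathcal H_{m+1}$.

Suppose that the residual left by the terms below $q$ vanishes when $g_q=\dots=g_{m+1}=0$. This holds for $q=2$. On the subspace $g_{q+1}=\dots=g_{m+1}=0$, the residual is then $g_qF_q$, with $\deg F_q<r$. By (B.1) and linear independence, $\mathcal L$ can be chosen on $\mathcal H_q$ so that
$$
\mathcal L(X_q)=c_1\Big(\prod_{i=1}^{q-1}c_i\Big)\,E(\delta_1,\dots,\delta_{q-1})+O(|g|^r),
$$
for any polynomial $E$ of degree less than $r$.

The prefactor is nonzero at $g=0$. By the hypothesis on the minors, $\delta_1,\dots,\delta_{q-1}$ are formal local coordinates on the subspace. Some $E$ therefore matches $F_q$ up to degree $r-1$, which completes the induction.

The polynomials $F$ form a space of dimension $\binom{m+r}r-1=\underline M_r^I-2$. The Taylor coefficients must span at least this many dimensions. ∎
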